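# Hanson–Wright Inequalities and Pairwise Learning for Negatively Dependent Samples via an Unreliable Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinantal, volume and pivotal sampling are used to build coresets, minibatches and active-learning queries. These schemes are strongly Rayleigh, and their linear statistics are known to concentrate as under independent sampling. Pairwise losses and other U-statistics are polynomials in the sample. For polynomials the corresponding question has remained open, beginning with the Hanson–Wright inequality. We answer it in every degree. We prove that a vector-valued polynomial of a strongly Rayleigh sample is dominated, in convex order, by an explicit chaos in independent variables with the same inclusion probabilities. The constants depend only on the degree. The proof sends the sample through an artificial unreliable channel and divides by the success probability. This leaves every multilinear polynomial unbiased, while the channel output acquires a strongly log-concave structure. We deduce the Hanson–Wright inequality and its higher-order versions, a Bernstein inequality for degenerate U-statistics, and fast rates for learning with pairwise losses.

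## I. Introduction

### A. Motivation

A learning algorithm often sees only a random subset of $N$ data points or devices, and weights each selected item by the inverse of its inclusion probability. Repulsion between the selected items can improve such estimates. This has motivated determinantal coresets [2], [3] and pivotal sampling for active regression [4]. These schemes belong to the class of *strongly Rayleigh* (SR) distributions, as do volume sampling, rejective sampling and random spanning trees [5], [6].

The theory of SR sampling is mostly about sums over the selected items. However, the empirical risks of ranking, metric learning and contrastive learning are sums over selected *pairs* or tuples. Under independent sampling, such sums are controlled by three tools:

1. the Hanson–Wright inequality [7];
2. the Bernstein inequality for degenerate U-statistics [8];
3. decoupling inequalities for U-processes [9].

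These tools show that the quadratic part of a pairwise risk has order $1/M$ for a sample of size $M$, which is what makes fast learning rates possible [10]. We ask whether they remain available under every SR scheme.

There are three difficulties. First, an SR sample may have a fixed size, so a single coordinate cannot be resampled. Second, bounds on linear statistics do not imply bounds on quadratic ones (Example 2 in Section V). Third, useful bounds must scale with the sample size and not with $N$.

### B. Related Works

Pemantle and Peres [11] proved bounded-difference inequalities for SR measures, and Hermon and Salez [12] proved modified log-Sobolev inequalities. Weighted and matrix-valued inequalities followed in [13]–[16]. Variance-sensitive bounds for linear statistics of determinantal processes appear in [3]. The tail bounds in these works that cover all SR measures treat a polynomial through its worst-case differences, and therefore miss cancellation.

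The closest works are [13] and [16].

- Adamczak and Polaczyk [13] obtained concentration of polynomials for one SR family, independent Bernoulli variables conditioned on their sum. They use a rapidly mixing Markov chain that changes each coordinate at a bounded rate. To our knowledge, no such chain is available for a general SR measure.
- Adamczak and Kavvadias [16] decoupled Banach-valued quadratic forms of SR vectors. They require the norm of the decoupled form to be coordinatewise nondecreasing, which generally fails for signed or centered forms.

Uniform sampling without replacement is treated in [17], [18], and weakly dependent spin systems in [19].

Our starting point comes from federated learning. Salehi and Hossain [1] consider devices that are first scheduled and then transmit over links that may fail. They divide each received update by its scheduling rate and its success probability, and their Lemma 2 shows that the aggregate is unbiased. With independent failures, the same reweighting is unbiased for *every multilinear polynomial*. We may therefore introduce failures on purpose and design them to regularize the distribution.

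We also use several established ideas:

- iterating a gradient inequality to handle polynomials, due to Adamczak and Wolff [20];
- adding noise to make a discrete measure log-concave, as in Bauerschmidt and Bodineau [21];
- Caffarelli's contraction theorem [22] and the Maurey–Pisier inequality [23];
- decoupling by a random split [24];
- bounding conditional inclusion probabilities by marginals [14], [25].

Additive Gaussian noise would affect all $N$ coordinates and lose the dependence on the inclusion probabilities. The new ingredient here is a channel that gives log-concavity while keeping its output sparse.

### C. Contributions and Organization

- We dominate any vector-valued polynomial of an SR sample, in convex order, by a decoupled chaos in independent sparse Gaussian variables (**Theorem 1**). We assume neither monotonicity, nor a fixed sample size, nor a lower bound on the inclusion probabilities.
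- We prove the Hanson–Wright inequality and its analogues of every degree for all SR measures. They also hold for every measure with a log-concave generating polynomial, including random bases of any matroid (**Corollary 1**).
- We prove a four-term Bernstein inequality for degenerate quadratic statistics of SR samples, of the same form as in the independent case (**Corollary 2**).
- We bound the quadratic part of a pairwise risk uniformly over a class, and obtain a fast rate for empirical risk minimization (**Corollary 3**).

Section II describes the model and the channel. Section III states the main theorem, and Section IV gives its consequences. Section V discusses sharpness and limitations, and Section VI concludes. Table I lists the main symbols.

**Table I: Main Notation**

| Symbol | Meaning |
|---|---|
| $X\in\{0,1\}^N$ | Indicator vector of the sample |
| $g$ | Generating polynomial of $X$ |
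| $q_i$ | Inclusion probability of item $i$, or the bound in Assumption 2 |
| $P$, $d$ | Multilinear polynomial and its degree |
| $U$, $Y^U$ | Success probability and reweighted output of the channel |
| $\xi_i=\delta_iG_i$ | Product of independent Bernoulli$(q_i)$ and standard Gaussian variables |
| $C$, $c$ | Positive absolute constants, which may change between lines |
| $C_d$, $c_d$ | Positive constants depending only on $d$ |

## II. System Model, Assumptions, and Proposed Channel

### A. Sampling Model

Let $X$ be a random vector in $\{0,1\}^N$ with generating polynomial
$$g(w)=\mathbb E\prod_{i=1}^N w_i^{X_i}.$$
It is *strongly Rayleigh* if $g(w)\neq0$ whenever every $w_i$ has positive imaginary part. We discard items that are never selected, so $\mathbb EX_i>0$. The main theorem needs two properties.

**Assumption 1.** The function $\log g$ is concave on $(0,\infty)^N$.

**Assumption 2.** The numbers $q_1,\dots,q_N\in(0,1]$ satisfy $\partial_i\log g(w)\le 2q_i$ for all $i$ and all $w\in[1/2,\infty)^N$.

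**Lemma 1.** *Assumption 2 always holds with $q_i=1$. If $X$ is SR, then both assumptions hold with $q_i=\mathbb EX_i$, and*
$$\sum_{j\ne i}|\operatorname{Cov}(X_i,X_j)|\le q_i\qquad\text{for every } i.\tag{1}$$

The proof is in **Appendix A**. For SR samples we take $q_i=\mathbb EX_i$ unless stated otherwise. Assumption 1 also holds for a random basis of any matroid, with arbitrary positive element weights [26].

### B. Polynomial Statistics

Let $P$ be a polynomial of degree at most $d$ with coefficients in a real vector space $\mathcal V$. Since $X_i^2=X_i$, we take $P$ to be *multilinear*, that is, affine in each variable. There are finitely many coefficients, so we may assume that $\mathcal V$ is finite-dimensional.

Let $\xi=(\delta_iG_i)_{i\le N}$, where $\delta_i\sim\text{Bernoulli}(q_i)$ and $G_i\sim\mathcal N(0,1)$ are all independent. Thus $\xi$ is an independent sample with Gaussian multipliers. For independent copies $\xi^{(1)},\dots,\xi^{(d)}$, define
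$$W_\ell=\sum_{i_1,\dots,i_\ell}\mathbb E\big[\partial_{i_1}\cdots\partial_{i_\ell}P(X)\big]\;\xi^{(1)}_{i_1}\cdots\xi^{(\ell)}_{i_\ell},\qquad 1\le\ell\le d.\tag{2}$$

### C. The Unreliable Channel

Let $\gamma_+$ be the law of the absolute value of a standard Gaussian variable. Fix smooth functions $\rho\ge0$ and $\psi$ on $\mathbb R$, compactly supported in $(0,\infty)$, such that
$$\int\rho\,d\gamma_+=1,\qquad\int\psi\,d\gamma_+=0,\qquad\int\psi\rho\,d\gamma_+=1.\tag{3}$$
For example, take nonnegative bumps $\rho,\tilde\rho$ with disjoint supports and unit $\gamma_+$-integrals, and put $\psi=(\rho-\tilde\rho)/\int\rho^2d\gamma_+$. Define the absolute constants
$$\kappa=8\|\rho''\|_\infty,\qquad U_0=\frac1{\kappa+2},\qquad K=\sqrt2\,\pi\|\psi'\|_\infty .$$
For $U\in(0,U_0]$, the channel acts on each item in three steps. All auxiliary random choices are mutually independent and independent of $X$.

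**Transmission.** A selected item gets through with probability $U$. Let $S_i$ be $X_i$ times a Bernoulli$(U)$ variable. If $S_i=1$, the receiver sees a mark $\omega_i=Z_i$, where $Z_i$ has law $\rho\,d\gamma_+$.

**False alarms.** Let $D_i\sim\text{Bernoulli}(\kappa Uq_i)$. If $S_i=0$ and $D_i=1$, the receiver sees a mark $\omega_i=\tilde Z_i$, where $\tilde Z_i$ has law $\gamma_+$. If $S_i=D_i=0$, it sees $\omega_i=\varnothing$. Item $i$ is *active* if $I_i:=\max(S_i,D_i)$ equals $1$.

**Reweighting.** With the convention $\psi(\varnothing)=\rho(\varnothing)=0$, the receiver forms
$$Y_i^U=\frac{\psi(\omega_i)}{U}=\frac{S_i\psi(Z_i)+(1-S_i)D_i\psi(\tilde Z_i)}{U}.\tag{4}$$

**Lemma 2.** *For every multilinear $Q$, we have $\mathbb E[Q(Y^U)\mid X]=Q(X)$.*

*Proof.* Given $X$, the variables $Y_i^U$ are independent. By (3), their means are $X_i$. ∎

The channel is used only in the analysis. Our results concern the original sample $X$.

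## III. Comparison with Independent Sampling

### A. Main Result

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Under Assumptions 1 and 2, every multilinear $P$ of degree at most $d$ and every convex $\Phi:\mathcal V\to\mathbb R$ satisfy*
$$\mathbb E\,\Phi\big(P(X)-\mathbb EP(X)\big)\le\mathbb E\,\Phi\Big(\sum_{\ell=1}^d(C_0d)^\ell\,W_\ell\Big).\tag{5}$$

The proof is in **Appendix B**. It takes two independent copies of the channel output and conditions on the number of active copies of each item. A mark seen in only one copy becomes a real number whose sign identifies that copy. The resulting vector of marks is strongly log-concave, which gives a gradient inequality involving only active items. We then lower the success probability slightly. The transmissions lost in this step are dominated by an independent sample, and the argument can be repeated on the gradient.

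### B. Quadratic Forms

Let $a_{ij}=a_{ji}\in\mathcal V$ and $P(x)=\sum_{i\ne j}a_{ij}(x_i-\mathbb EX_i)(x_j-\mathbb EX_j)$. Then $W_1=0$. With $\xi'$ an independent copy of $\xi$, Theorem 1 becomes
$$\mathbb E\,\Phi\big(P(X)-\mathbb EP(X)\big)\le\mathbb E\,\Phi\Big(8C_0^2\sum_{i\ne j}a_{ij}\,\xi_i\xi_j'\Big).\tag{6}$$
This is a decoupling inequality in an arbitrary normed space, with no monotonicity condition.

## IV. Further Analysis and Comparison

The corollaries in this section are proved in **Appendix C**.

### A. Tail Bounds

Let $T$ be a real tensor of order $\ell$, and let $\mathcal J=\{J_1,\dots,J_s\}$ be a partition of $\{1,\dots,\ell\}$. Define
$$\|T\|_{\mathcal J}=\sup\Big\{\sum_{\mathbf i}T_{\mathbf i}\prod_{b=1}^s y^{(b)}_{\mathbf i_{J_b}}\;:\;\|y^{(1)}\|_2,\dots,\|y^{(s)}\|_2\le1\Big\}.$$
For a matrix, the two partitions give the Frobenius norm and the operator norm.

**Corollary 1.** *Under Assumption 1, every real multilinear $P$ of degree at most $d$ satisfies, for $t>0$,*
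$$\mathbb P\big(|P(X)-\mathbb EP(X)|\ge t\big)\le2\exp\Big(-c_d\min_{1\le\ell\le d}\ \min_{\mathcal J}\Big(\frac{t}{\|\mathbb E\nabla^\ell P(X)\|_{\mathcal J}}\Big)^{2/|\mathcal J|}\Big).$$
*In particular, for every real matrix $A$, the form $H=(X-\mathbb EX)^\top A(X-\mathbb EX)$ satisfies the Hanson–Wright inequality*
$$\mathbb P\big(|H-\mathbb EH|\ge t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|A\|_F^2},\frac{t}{\|A\|_{\rm op}}\Big\}\Big).\tag{7}$$

The next bound takes the inclusion probabilities into account, which matters for small samples.

**Corollary 2.** *Let $X$ be SR, let $A=(a_{ij})$ be symmetric with zero diagonal, and let $H$ be as above. Put*
$$\sigma_1^2=\sum_{i,j}q_iq_ja_{ij}^2,\quad\sigma_2=\big\|(\sqrt{q_iq_j}\,a_{ij})\big\|_{\rm op},\quad\sigma_3^2=\max_i\sum_jq_ja_{ij}^2,\quad\sigma_4=\max_{i,j}|a_{ij}|.$$
*For $t\ge2$, with probability at least $1-e^{-t}$,*
$$|H-\mathbb EH|\le C\big(\sigma_1t^{1/2}+\sigma_2t+\sigma_3t^{3/2}+\sigma_4t^2\big).$$

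### B. Pairwise Learning and Scheduling

Let $p_1,\dots,p_N$ be nonnegative weights that sum to one. Let $\mathcal H$ be a class of symmetric pairwise losses $h=(h_{ij})_{i\ne j}$ with values in $[0,1]$. The risk and its inverse-probability estimate are
$$R(h)=\sum_{i\ne j}p_ip_jh_{ij},\qquad\hat R(h)=\sum_{i\ne j}p_ip_jh_{ij}\frac{X_iX_j}{q_iq_j}.$$
With $\bar h_i=\sum_{j\ne i}p_jh_{ij}$, we have
$$\hat R(h)-R(h)=2\sum_ip_i\bar h_i\Big(\frac{X_i}{q_i}-1\Big)+\Delta(h),\tag{8}$$
where the quadratic part is
$$\Delta(h)=\sum_{i\ne j}p_ip_jh_{ij}\Big(\frac{X_i}{q_i}-1\Big)\Big(\frac{X_j}{q_j}-1\Big).$$
Define $B=\sum_ip_i^2/q_i$ and $1/M=\max_ip_i/q_i$, so that $B\le1/M$. If $q_i$ is proportional to $p_i$, then $M$ is the expected sample size.

We say that $\mathcal H$ has *entropy exponent* $V\ge1$ if, for every probability measure on pairs and every $\varepsilon\in(0,1]$, its $L_2$ covering number at radius $\varepsilon$ is at most $(e/\varepsilon)^V$. A class of pseudo-dimension $v\ge1$ has $V\le Cv$ [27, Theorem 2.6.7].

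**Corollary 3.** *Let $X$ be SR.*

*(a) If $\mathcal H$ has entropy exponent $V$, then*
$$\mathbb E\sup_{h\in\mathcal H}|\Delta(h)|\le CVB.$$

*(b) Let $\mathcal H$ be finite, and let $h^*$ and $\hat h$ minimize $R$ and $\hat R$, respectively. Suppose that $\sum_ip_i(\bar h_i-\bar h_i^*)^2\le\beta\,(R(h)-R(h^*))$ for all $h\in\mathcal H$. Then*
$$\mathbb ER(\hat h)-R(h^*)\le\frac{C(1+\beta)\log(e|\mathcal H|)}{M}.$$

The hypothesis in (b) is a finite-population version of the variance condition of [10].

Real link failures are covered as well. Suppose that an SR scheme schedules item $i$ with probability $s_i$, and that its link succeeds independently with probability $U_i>0$. The substitution $w_i\mapsto1-U_i+U_iw_i$ preserves the upper half-plane, so the received set is SR with $q_i=s_iU_i$. For a given integer budget $\sum_is_i$ and positive weights, $B$ is minimized by $s_i=\min\{1,\lambda p_i/\sqrt{U_i}\}$, where $\lambda$ is set by the budget. Pivotal sampling realizes these probabilities without replacement.

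### C. Comparison with the Existing Works

Take marginals $1/2$ and a symmetric matrix with off-diagonal entries $\pm1$. One coordinate can change $H$ by order $N$. The bounded-difference inequalities of [11], [13] therefore give deviations of order $N^{3/2}$. Inequality (7) gives order $N$, which is the standard deviation under independence.

Similarly, for uniform weights and inclusion probabilities, bounded differences control a single $\Delta(h)$ at scale $M^{-1/2}$. Corollary 3 gives $V/M$ uniformly over the class, with no dependence on $N$.

Corollary 1 extends the polynomial concentration of [13] from conditioned Bernoulli variables to all SR measures and all matroids. Corollary 2 has the same four parameters as the independent inequality in [8].

## V. Examples and Discussion

**Example 1 (sharpness).** Let the $X_i$ be independent with $q_i\le1/2$, and let $P$ be real. The orthogonal expansion of $P$ gives
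$$\operatorname{Var}P(X)\ge\sum_{\ell=1}^d\frac{\mathbb EW_\ell^2}{2^\ell\,\ell!}.$$
The $W_\ell$ are orthogonal. Hence, for $\Phi(v)=v^2$, the two sides of (5) agree up to a factor depending only on $d$.

**Example 2 (linear bounds do not suffice).** On $2m$ items, consider two SR designs with marginals $1/2$. The first is independent. The second selects one item from each pair $\{2k-1,2k\}$, uniformly and independently across pairs. Put
$$H_0(x)=\sum_{k=1}^m\big(x_{2k-1}-\tfrac12\big)\big(x_{2k}-\tfrac12\big).$$
Then $H_0$ has mean $0$ under the first design and equals $-m/4$ under the second. An equal mixture of the two designs satisfies the degree-one case of (5), since each design does. However, its variance of $H_0$ is at least $m^2/64$, whereas (7) would give $O(m)$.

**Example 3 (the derivatives must be averaged under $X$).** Add an independent fair bit $X_0$ to the paired design, and let $P=(x_0-\frac12)H_0$. Its standard deviation is $m/8$. Under independent sampling it is $\sqrt m/8$. From degree three onward, one therefore cannot compare with the same polynomial of an independent sample.

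**Limitations.** The multipliers in (2) are Gaussian. For a general norm, this can cost logarithmic factors relative to random signs, although no such factor appears in Corollaries 1–3. We have not optimized the constants. We also do not prove Talagrand's convex-distance inequality for SR measures, because Lemma 2 is specific to multilinear functions.

## VI. Conclusion

Inverse-probability reweighting lets us pass a sample through a lossy channel without biasing any multilinear statistic. We designed a channel that turns a strongly Rayleigh sample into a sparse and conditionally log-concave one. This gives a comparison with independent sampling in every degree and every normed space. As a result, the Hanson–Wright inequality, the Bernstein inequality for degenerate quadratic statistics, and fast rates for pairwise learning hold under all strongly Rayleigh schemes.

## Appendix A: Proof of Lemma 1

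Put $\varphi_i=\partial_ig/g$. Since $g$ is multilinear with nonnegative coefficients, $0\le w_i\varphi_i(w)\le1$ on the positive orthant. This proves the first claim.

Now let $X$ be SR. The homogenization of $g$ also has no zeros in the product of upper half-planes [5, Theorem 4.5]. A homogeneous polynomial with this property and nonnegative coefficients is log-concave on the positive orthant [28]. This gives Assumption 1.

Fix $w$ in the product of upper half-planes. As a function of $w_i$, the polynomial $g$ is either constant or has a single root $\zeta$ with $\operatorname{Im}\zeta\le0$. Hence $\varphi_i(w)$ equals $0$ or $1/(w_i-\zeta)$, and $\operatorname{Im}\varphi_i(w)\le0$.

For positive vectors $w$ and $v$, the function $t\mapsto\varphi_i(w+tv)$ is real near $0$ on the real axis and maps the upper half-plane into the closed lower half-plane. Its derivative at $0$ is therefore nonpositive. Since $v$ is arbitrary, $\varphi_i$ is nonincreasing in every coordinate on the positive orthant.

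The real rational function $f(t)=\varphi_i(t\mathbf 1)$ has the same mapping property, vanishes at infinity, and has all its poles in $(-\infty,0]$. Thus
$$f(t)=\sum_k\frac{b_k}{t+\lambda_k},\qquad b_k,\lambda_k\ge0,$$
so $tf(t)$ is nondecreasing for $t>0$. For $w\in[1/2,\infty)^N$ we obtain
$$\varphi_i(w)\le f(1/2)\le2f(1)=2\,\mathbb EX_i,$$
which is Assumption 2.

Finally, $\operatorname{Cov}(X_i,X_j)=\partial_j\varphi_i(\mathbf 1)\le0$ for $j\ne i$. Also $\sum_j\operatorname{Cov}(X_i,X_j)=(tf(t))'|_{t=1}\ge0$. The left side of (1) is therefore at most $\operatorname{Var}X_i\le q_i$. ∎

## Appendix B: Proof of Theorem 1

Throughout, $\Phi$ is convex, $Q$ is multilinear, and $G$ is a standard Gaussian vector independent of everything else. Expectations of $\Phi$ are well defined in $(-\infty,\infty]$ because $\Phi$ has an affine minorant. We use the following fact repeatedly.

**Gaussian comparison.** If $\Gamma$ and $\Gamma'$ are centered Gaussian vectors with $\operatorname{Cov}\Gamma\preceq\operatorname{Cov}\Gamma'$, then $\mathbb E\Phi(\Gamma)\le\mathbb E\Phi(\Gamma')$. Indeed, $\Gamma'$ has the law of $\Gamma$ plus an independent centered vector, and Jensen's inequality applies. In particular, for fixed vectors $v_i$, the quantity $\mathbb E\Phi(\sum_i\theta_iG_iv_i)$ is nondecreasing in each $|\theta_i|$.

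We need three lemmas. The first combines two classical results.

**Lemma 3.** *Let $z\in\mathbb R^m$ have density proportional to $e^{-\Psi}$, where $\Psi$ is smooth and $\nabla^2\Psi\succeq\frac12\mathrm{Id}$. If $F:\mathbb R^m\to\mathcal V$ is smooth and Lipschitz, with derivative $F'$, then*
$$\mathbb E\Phi\big(F(z)-\mathbb EF(z)\big)\le\mathbb E\Phi\Big(\frac{\pi}{\sqrt2}F'(z)G\Big).$$

*Proof.* By Caffarelli's theorem [22], we may write $z=\mathcal T(\zeta)$, where $\zeta$ is standard Gaussian and $\mathcal T$ is $\sqrt2$-Lipschitz. The Maurey–Pisier inequality [23, Theorem 2.2] states that every Lipschitz $f$ satisfies
$$\mathbb E\Phi\big(f(\zeta)-\mathbb Ef(\zeta)\big)\le\mathbb E\Phi\Big(\frac\pi2f'(\zeta)G\Big).$$
Apply it to $f=F\circ\mathcal T$. Given $\zeta$, the covariance of $\mathcal T'(\zeta)G$ is at most $2\,\mathrm{Id}$, so Gaussian comparison completes the proof. ∎

**Lemma 4.** *For $U\in(0,U_0]$,*
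$$\mathbb E\Phi\big(Q(Y^U)-\mathbb EQ(X)\big)\le\mathbb E\Phi\Big(\frac KU\sum_iI_iG_i\,\partial_iQ(Y^U)\Big).$$

*Proof.* **Step 1: the law of the output.** Given $X_i=0$, the output $\omega_i$ has law
$$\mu_i=(1-\kappa Uq_i)\,\mathrm{Dirac}_\varnothing+\kappa Uq_i\,\gamma_+ .$$
Given $X_i=1$, it has law $(1-U)\mu_i+U\rho\,d\gamma_+$. The density of this law relative to $\mu_i$ is
$$w_i(\omega_i)=1-U+\frac{\rho(\omega_i)}{\kappa q_i}\ \ge\ \frac12.\tag{B.1}$$
Averaging over $X$ shows that $\omega$ has density $g(w(\omega))$ relative to $\mu=\bigotimes_i\mu_i$.

**Step 2: two copies.** Let $\omega^+,\omega^-$ be independent copies of $\omega$, with reweighted outputs $Y^\pm$ and activity indicators $I^\pm$. Put $F=Q(Y^+)-Q(Y^-)$. By Lemma 2 and Jensen's inequality,
$$\mathbb E\Phi\big(Q(Y^U)-\mathbb EQ(X)\big)\le\mathbb E\Phi(F).$$
Condition on the counts $n_i=I_i^++I_i^-$. Exchanging the copies preserves $n$ and reverses the sign of $F$, so $\mathbb E[F\mid n]=0$. Let $m=\sum_in_i$. If $m=0$, then $F=0$ and there is nothing to prove.

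Under $\mu\otimes\mu$ conditioned on $n$, the two outputs can be generated from a standard Gaussian vector $z\in\mathbb R^m$ as follows.

- If $n_i=1$, item $i$ receives one coordinate $z_\alpha$. Its sign specifies the active copy, and $|z_\alpha|$ is the mark.
- If $n_i=2$, item $i$ receives two coordinates $z_{\alpha^+}$ and $z_{\alpha^-}$. Their absolute values are the two marks.

By Step 1, the true conditional law is obtained from the same construction when $z$ has density proportional to $e^{-\Psi}$, where
$$\Psi(z)=\tfrac12\|z\|_2^2-\log g(w(\omega^+))-\log g(w(\omega^-)).\tag{B.2}$$

Let $f\in\{\rho,\psi\}$. According as $n_i$ is $0$, $1$ or $2$, the value $f(\omega_i^\pm)$ equals
$$0,\qquad f(\pm z_\alpha),\qquad\text{or}\qquad f(z_{\alpha^\pm})+f(-z_{\alpha^\pm}).\tag{B.3}$$
Here we used that $f$ is compactly supported in $(0,\infty)$. Each expression is a smooth function of at most one coordinate. Its first and second derivatives are bounded by $\|f'\|_\infty$ and $\|f''\|_\infty$. In particular, $\Psi$ is smooth, and $F$ is a smooth Lipschitz function of $z$.

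**Step 3: strong log-concavity.** Fix one copy, and let $\mathsf J$ be the Jacobian of $z\mapsto w$. The chain rule gives
$$\nabla_z^2\log g(w)=\mathsf J^\top(\nabla^2\log g)(w)\,\mathsf J+\sum_i\partial_i\log g(w)\,\nabla_z^2w_i .$$
The first term is negative semidefinite by Assumption 1. The second is diagonal, and distinct items contribute to distinct entries. By Assumption 2 and (B.1), each entry is at most
$$2q_i\cdot\frac{\|\rho''\|_\infty}{\kappa q_i}=\frac14 .$$
Applying this to both copies in (B.2) gives $\nabla^2\Psi\succeq\frac12\mathrm{Id}$.

**Step 4: the gradient.** By (B.3), $F'(z)G=\Gamma^+-\Gamma^-$, where
$$\Gamma^\pm=\frac1U\sum_{i:\,n_i>0}\theta_i^\pm\,G_{\alpha(i,\pm)}\,\partial_iQ(Y^\pm).$$
Here $\alpha(i,\pm)$ is the coordinate on which $\psi(\omega_i^\pm)$ depends, and $\theta_i^\pm$ is the corresponding derivative. This derivative vanishes when the copy is inactive, so $|\theta_i^\pm|\le\|\psi'\|_\infty I_i^\pm$.

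Lemma 3, applied conditionally on $n$, and convexity give
$$\mathbb E\Phi(F)\le\tfrac12\mathbb E\Phi(\sqrt2\,\pi\,\Gamma^+)+\tfrac12\mathbb E\Phi(-\sqrt2\,\pi\,\Gamma^-).$$
Within one copy the coordinates $\alpha(i,\pm)$ are distinct. Given $n$ and $z$, Gaussian comparison therefore lets us replace $\pm\theta_i^\pm$ by $\|\psi'\|_\infty I_i^\pm$. Each pair $(I^\pm,Y^\pm)$ has the law of $(I,Y^U)$, and the lemma follows. ∎

**Lemma 5.** *Let $0<U'<U\le U_0$, and let $\xi$ be independent of $Y^{U'}$. Then*
$$\mathbb E\Phi\Big(\frac1U\sum_iI_iG_i\,\partial_iQ(Y^U)\Big)\le\mathbb E\Phi\Big(\frac1{U-U'}\sum_i\xi_i\,\partial_iQ(Y^{U'})\Big).$$

*Proof.* **Step 1: additional failures.** Put $u=U'/U$, and let $\eta_i,\tilde\eta_i$ be fresh independent Bernoulli$(u)$ variables. Set $S_i'=\eta_iS_i$ and $D_i'=\tilde\eta_iD_i$. Define $Y'$ by (4) with $(S',D',U')$ in place of $(S,D,U)$ and with the same marks. Then $Y'$ has the law of $Y^{U'}$. Let
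$$L_i=S_i(1-\eta_i)+(1-S_i)D_i(1-\tilde\eta_i)\in\{0,1\}$$
indicate that the original reception of item $i$ has been lost.

Let $\mathcal G$ be the $\sigma$-field generated by $S$, $D$, $Z$, $G$ and the variables $(1-S_i)\tilde Z_i$. It determines $I$ and $Y^U$. Given $\mathcal G$, the pairs $(L_i,Y_i')$ are independent across $i$, and
$$\mathbb E[L_i\mid\mathcal G]=(1-u)I_i,\qquad\mathbb E[Y_i'\mid\mathcal G]=Y_i^U .$$
For the second identity, note that when $S_i=1$ the mark $\tilde Z_i$ is unobserved. It then contributes zero by (3).

The polynomial $\partial_iQ$ is multilinear and does not involve variable $i$. Therefore
$$\frac1U\sum_iI_iG_i\,\partial_iQ(Y^U)=\mathbb E\Big[\frac1{U-U'}\sum_iL_iG_i\,\partial_iQ(Y')\,\Big|\,\mathcal G\Big].\tag{B.4}$$
Put $\bar L_i=\max(S_i-S_i',\,D_i-D_i')$, so that $\bar L_i\ge L_i$. By (B.4), Jensen's inequality and Gaussian comparison, the left side of the lemma is at most
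$$\mathbb E\Phi\Big(\frac1{U-U'}\sum_i\bar L_iG_i\,\partial_iQ(Y')\Big).\tag{B.5}$$

**Step 2: domination of the losses.** For $J\subseteq\{1,\dots,N\}$, write $\partial^J=\prod_{j\in J}\partial_j$ and
$$\nu(J)=\mathbb P(S=\mathbf 1_J)=U^{|J|}\,(\partial^Jg)\big((1-U)\mathbf 1\big).$$
Let $i\notin J$. In the inequality $\partial_ig(w)\le2q_ig(w)$, set $w_j=t$ for $j\in J$ and $w_j=1-U$ otherwise. Dividing by $t^{|J|}$ and letting $t\to\infty$ gives
$$\nu(J\cup\{i\})\le2Uq_i\,\nu(J).\tag{B.6}$$

Let $\mathcal F=\sigma(S',D',Z,\tilde Z)$, which determines $Y'$. Condition on $\mathcal F$ and on $(S_j,D_j)_{j\ne i}$, and let $J=\{j\ne i:S_j=1\}$. Recall that $(S,S')$, $(D,D')$ and the marks are mutually independent.

- If $S_i'=1$, then $S_i-S_i'=0$. Otherwise the conditional odds of $S_i=1$ are $(1-u)\nu(J\cup\{i\})/\nu(J)$. By (B.6), the denominator is almost surely positive and the odds are at most $2Uq_i$.
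- The conditional probability of $D_i-D_i'=1$ is at most $\frac{(1-u)\kappa Uq_i}{1-u\kappa Uq_i}\le\kappa Uq_i$.

Consequently,
$$\mathbb P\big(\bar L_i=1\mid\mathcal F,\bar L_1,\dots,\bar L_{i-1}\big)\le(\kappa+2)Uq_i\le q_i .$$
Coupling the coordinates one at a time shows that, given $\mathcal F$, the vector $\bar L$ is stochastically dominated by independent Bernoulli$(q_i)$ variables $\delta_i$. After integration over $G$, the integrand in (B.5) is nondecreasing in $\bar L$. We may therefore replace $\bar L$ by $\delta$, independent of $\mathcal F$. This proves the lemma. ∎

**Completion of the proof.** For $0\le\ell\le d$, put $U^{(\ell)}=U_0\big(1-\frac{\ell}{2d}\big)$ and $Y^{(\ell)}=Y^{U^{(\ell)}}$. Let $C_0=2K/U_0$ and $\Lambda=C_0d$. Lemma 4, followed by Lemma 5 applied to $v\mapsto\Phi(Kv)$, gives for $\ell<d$
$$\mathbb E\Phi\big(Q(Y^{(\ell)})-\mathbb EQ(X)\big)\le\mathbb E\Phi\Big(\Lambda\sum_i\xi_i\,\partial_iQ(Y^{(\ell+1)})\Big).\tag{B.7}$$

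Take $\xi^{(1)},\dots,\xi^{(d)}$ independent of $X$ and of all channel outputs. Define
$$Q_0=P-\mathbb EP(X),\qquad Q_{\ell+1}=\sum_i\xi_i^{(\ell+1)}\partial_iQ_\ell,\qquad W_0=0.$$
Given $\xi^{(1)},\dots,\xi^{(\ell)}$, the polynomial $Q_\ell$ is multilinear, and $Q_\ell(X)$ has conditional mean $W_\ell$. Put
$$T_\ell=\sum_{k<\ell}\Lambda^kW_k+\Lambda^\ell Q_\ell(Y^{(\ell)}).$$
Condition on $\xi^{(1)},\dots,\xi^{(\ell)}$, and apply (B.7) to $Q_\ell$ and the convex function
$$v\mapsto\Phi\Big(\sum_{k\le\ell}\Lambda^kW_k+\Lambda^\ell v\Big).$$
This yields $\mathbb E\Phi(T_\ell)\le\mathbb E\Phi(T_{\ell+1})$.

By Lemma 2 and Jensen's inequality, $\mathbb E\Phi(P(X)-\mathbb EP(X))\le\mathbb E\Phi(T_0)$. Finally, $Q_d$ is constant in its argument, so $T_d=\sum_{\ell=1}^d\Lambda^\ell W_\ell$. This is (5). ∎

## Appendix C: Proofs of the Corollaries

For a random variable, $\|\cdot\|_r$ denotes the $L_r$ norm, and $r\ge2$ throughout. The Euclidean norm of a vector is written $|\cdot|$. The symbol $\lesssim$ hides an absolute constant.

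**Proof of Corollary 1.** Take $q_i=1$, so that $\xi$ is standard Gaussian. Latała's theorem [29] states that a real tensor $T$ of order $\ell$ and independent standard Gaussian vectors satisfy
$$\big\|\langle T,G^{(1)}\otimes\cdots\otimes G^{(\ell)}\rangle\big\|_r\le C_\ell\sum_{\mathcal J}r^{|\mathcal J|/2}\|T\|_{\mathcal J}.$$
Theorem 1 with $\Phi(v)=|v|^r$ gives
$$\|P(X)-\mathbb EP(X)\|_r\le C_d\sum_{\ell=1}^d\sum_{\mathcal J}r^{|\mathcal J|/2}\,\|\mathbb E\nabla^\ell P(X)\|_{\mathcal J}.$$
The tail bound follows from Markov's inequality after optimizing $r$.

For (7), we may assume that $A$ is symmetric. Writing $m_i=\mathbb EX_i$, we have
$$(X_i-m_i)^2=(1-2m_i)(X_i-m_i)+m_i(1-m_i).$$
Thus the multilinear form of $H$ has expected gradient $(a_{ii}(1-2m_i))_i$, whose norm is at most $\|A\|_F$. Its Hessian is twice the off-diagonal part of $A$, with Frobenius norm at most $2\|A\|_F$ and operator norm at most $4\|A\|_{\rm op}$. The first bound now gives (7). ∎

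**Proof of Corollary 2.** By (6) and Markov's inequality with $r=t$, it suffices to prove
$$\|\xi'^\top A\xi\|_r\lesssim r^{1/2}\sigma_1+r\sigma_2+r^{3/2}\sigma_3+r^2\sigma_4.\tag{C.1}$$
We may assume $A\neq0$.

For independent $V_i\ge0$ and $s\ge1$, Rosenthal's inequality [30] gives
$$\Big\|\sum_iV_i\Big\|_s\lesssim\sum_i\mathbb EV_i+s\Big(\sum_i\mathbb EV_i^s\Big)^{1/s}.$$
Integrate over the Gaussian variables first, and apply this with $V_i=b_i^2\delta_i$ and $s=r/2$. For real $b_i$ we obtain
$$\Big\|\sum_ib_i\xi_i\Big\|_r\lesssim\sqrt r\Big(\sum_iq_ib_i^2\Big)^{1/2}+r\Big(\sum_iq_i|b_i|^r\Big)^{1/r}.\tag{C.2}$$
Since $r^{4/r}$ is bounded, we also have
$$r^sx^{1-2/r}y^{2/r}\lesssim r^sx+y\qquad(x,y\ge0,\ 0\le s\le2).\tag{C.3}$$
By (C.3), the last term of (C.2) may be replaced by $r\max_i|b_i|$.

Let $\tilde A=(\sqrt{q_i}\,a_{ij})$, with columns $\tilde a_j$. Then $|\tilde a_j|\le\sigma_3$ and $\sum_jq_j|\tilde a_j|^2=\sigma_1^2$. Moreover, $\sum_jq_j\langle\tilde a_j,v\rangle^2\le\sigma_2^2|v|^2$ for every $v$.

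Put $x=\||\tilde A\xi|\|_{2r}$. Expand $|\tilde A\xi|^2$ and apply the decoupling inequality for independent centered variables [31, Theorem 6.1.1 and Remark 6.1.3] to the off-diagonal part. This gives
$$x^2\le\Big\|\sum_j|\tilde a_j|^2\xi_j^2\Big\|_r+4\big\|\langle\tilde A\xi,\tilde A\xi'\rangle\big\|_r .$$
We have $\mathbb Ee^{s\xi_j^2}\le1+2q_js$ for $0\le s\le1/4$. By Chernoff's method, the first term is $\lesssim\sigma_1^2+r\sigma_3^2$. For the second term, condition on $\xi'$ and use the version of (C.2) with the maximum. This bounds it by $C(\sqrt r\,\sigma_2+r\sigma_3)x$. Hence
$$x\lesssim\sigma_1+\sqrt r\,\sigma_2+r\sigma_3 .$$

Now apply (C.2) to $\xi'^\top A\xi$ conditionally on $\xi$, and then apply it to each $(A\xi)_i$:
$$
\begin{aligned}
\|\xi'^\top A\xi\|_r&\lesssim\sqrt r\,x+r\Big(\sum_iq_i\,\mathbb E|(A\xi)_i|^r\Big)^{1/r}\\
&\lesssim\sqrt r\,x+r^{3/2}\Big(\sum_iq_i|\tilde a_i|^r\Big)^{1/r}+r^2\Big(\sum_{i,j}q_iq_j|a_{ij}|^r\Big)^{1/r}\\
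&\le\sqrt r\,x+r^{3/2}\sigma_3^{1-2/r}\sigma_1^{2/r}+r^2\sigma_4^{1-2/r}\sigma_1^{2/r}.
\end{aligned}
$$
Together with (C.3) and the bound on $x$, this proves (C.1). ∎

**Proof of Corollary 3.** (a) By the inequality $ab\le(a^2+b^2)/2$ and (1),
$$|\mathbb E\Delta(h)|\le\sum_i\frac{p_i^2}{q_i^2}\sum_{j\ne i}|\operatorname{Cov}(X_i,X_j)|\le B .$$
Apply (6) with coefficients in $\ell_\infty(\mathcal H)$ and with $\Phi$ the supremum norm. Writing $v_i=\delta_ip_i/q_i$ and $v_j'=\delta_j'p_j/q_j$, we get
$$\mathbb E\sup_h|\Delta(h)|\le B+C\,\mathbb E\sup_h\Big|\sum_{i\ne j}v_iv_j'h_{ij}G_iG_j'\Big|.$$

Condition on $v$ and $v'$. The process on the right is a Gaussian chaos of order two, so its increments have sub-exponential norm at most
$$C\,|v|\,|v'|\,\|h-\tilde h\|_{L_2(\mathsf m)},$$
where $\mathsf m$ is the probability measure on pairs $i\neq j$ proportional to $v_i^2v_j'^2$. If all these weights vanish, the process is zero. Each single value has sub-exponential norm at most $C|v||v'|$.

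The chaining bound for sub-exponential increments [27, Theorem 2.2.4] bounds the conditional expected supremum by
$$C|v||v'|\Big(1+\int_0^1V\log(e/\varepsilon)\,d\varepsilon\Big)\lesssim V|v||v'|.$$
Finally, $\mathbb E|v||v'|\le\mathbb E|v|^2=B$.

(b) Put $\mathcal E(h)=R(h)-R(h^*)$ and $b_i(h)=-2p_i(\bar h_i-\bar h_i^*)/q_i$. From (8) and $\hat R(\hat h)\le\hat R(h^*)$,
$$\tfrac12\mathcal E(\hat h)\le\max_h\Big\{\sum_ib_i(h)(X_i-q_i)-\tfrac12\mathcal E(h)\Big\}+2\max_h|\Delta(h)|.\tag{C.4}$$
The class has entropy exponent $\log(e|\mathcal H|)$. By (a), the last term has expectation at most $C\log(e|\mathcal H|)/M$.

The first maximum is a convex function of $X$. By Theorem 1 with $d=1$, we may bound its expectation by replacing $X_i-q_i$ with $C_0\xi_i$. The coefficients satisfy
$$|b_i(h)|\le\frac2M,\qquad\sum_iq_ib_i(h)^2\le\frac{4\beta\,\mathcal E(h)}M .$$
Also $\mathbb Ee^{s\xi_i}=1+q_i(e^{s^2/2}-1)\le e^{q_is^2}$ for $|s|\le1$. With $\lambda=M/(2C_0+8C_0^2\beta)$, it follows that for every $h$
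$$\mathbb E\exp\Big(\lambda\Big[C_0\sum_ib_i(h)\xi_i-\tfrac12\mathcal E(h)\Big]\Big)\le1 .$$
The expected maximum is therefore at most $\lambda^{-1}\log|\mathcal H|$. Substituting into (C.4) proves (b). ∎

## References

[1] M. Salehi and E. Hossain, "Federated learning in unreliable and resource-constrained cellular wireless networks," arXiv:2012.05137, 2020.

[2] N. Tremblay, S. Barthelmé, and P.-O. Amblard, "Determinantal point processes for coresets," *J. Mach. Learn. Res.*, 2019.

[3] R. Bardenet, S. Ghosh, H. Simon-Onfroy, and H.-S. Tran, "Small coresets via negative dependence: DPPs, linear statistics, and concentration," arXiv:2411.00611, 2024.

[4] A. Shimizu, X. Cheng, C. Musco, and J. Weare, "Improved active learning via dependent leverage score sampling," *ICLR*, 2024.

[5] J. Borcea, P. Brändén, and T. M. Liggett, "Negative dependence and the geometry of polynomials," *J. Amer. Math. Soc.*, 2009.

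[6] P. Brändén and J. Jonasson, "Negative dependence in sampling," *Scand. J. Statist.*, 2012.

[7] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.

[8] E. Giné, R. Latała, and J. Zinn, "Exponential and moment inequalities for U-statistics," in *High Dimensional Probability II*, 2000.

[9] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.

[10] S. Clémençon, G. Lugosi, and N. Vayatis, "Ranking and empirical minimization of U-statistics," *Ann. Statist.*, 2008.

[11] R. Pemantle and Y. Peres, "Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures," *Combin. Probab. Comput.*, 2014.

[12] J. Hermon and J. Salez, "Modified log-Sobolev inequalities for strong-Rayleigh measures," *Ann. Appl. Probab.*, 2023.

[13] R. Adamczak and B. Polaczyk, "Concentration inequalities for some negatively dependent binary random variables," arXiv:2108.12636, 2021.

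[14] R. Kyng and Z. Song, "A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees," *FOCS*, 2018.

[15] T. Kaufman, R. Kyng, and F. Soldà, "Scalar and matrix Chernoff bounds from $\ell_\infty$-independence," *SODA*, 2022.

[16] R. Adamczak and I. Kavvadias, "Matrix concentration inequalities for dependent binary random variables," arXiv:2504.08138, 2025.

[17] H. Sambale and A. Sinulis, "Concentration inequalities on the multislice and for sampling without replacement," *J. Theoret. Probab.*, 2022.

[18] J. Ai, Y. Chen, O. Kuželka, and Y. Wang, "Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics," arXiv:2611.10551, 2026.

[19] F. Götze, H. Sambale, and A. Sinulis, "Higher order concentration for functions of weakly dependent random variables," *Electron. J. Probab.*, 2019.

[20] R. Adamczak and P. Wolff, "Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order," *Probab. Theory Related Fields*, 2015.

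[21] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, 2019.

[22] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, 2000.

[23] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.

[24] J. Bourgain and L. Tzafriri, "Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis," *Israel J. Math.*, 1987.

[25] H.-O. Georgii and H. J. Yoo, "Conditional intensity and Gibbsianness of determinantal point processes," *J. Stat. Phys.*, 2005.

[26] N. Anari, S. Oveis Gharan, and C. Vinzant, "Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids," *Duke Math. J.*, 2021.

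[27] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[28] L. Gårding, "An inequality for hyperbolic polynomials," *J. Math. Mech.*, 1959.

[29] R. Latała, "Estimates of moments and tails of Gaussian chaoses," *Ann. Probab.*, 2006.

[30] W. B. Johnson, G. Schechtman, and J. Zinn, "Best constants in moment inequalities for linear combinations of independent and exchangeable random variables," *Ann. Probab.*, 1985.

[31] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
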